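# The exact detection boundary for changes in the Hurst exponent and volatility of fractional Brownian motion with $H>1/2$ and bounded drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ equidistant increments on $[0,1]$ of a fractional Brownian motion with unknown Hurst exponent $H>1/2$ and unknown volatility $\sigma$, plus an unknown adapted drift bounded by a known constant $L$. The parameters may change once, away from the ends of the sample, while the driving Brownian motion stays the same. We prove that the minimax detection boundary for a change in the volatility is $4Ln^{H-1}/\sqrt{(4H-2)\log n}$, including the constant. For a change in the Hurst exponent it is this quantity divided by $\sigma\log n$. A test based on extreme order statistics attains the boundary, even against anticipating drifts. For changes that exceed the boundary by a fixed factor, and $H\le 3/4$, we find the minimax exponent for estimating the break date. It depends continuously on that factor.

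*Keywords:* Change-point test, drift, fractional Brownian motion, high-frequency data, Hurst exponent, minimax lower bound

*MSC:* 60G22, 62M10, 62C20

## 1. Introduction

Let $W$ be a two-sided Brownian motion for a filtration $(\mathcal F_t)_{t\in\mathbb R}$: its increments before $t$ are $\mathcal F_t$-measurable, and those after $t$ are independent of $\mathcal F_t$. Following Mandelbrot and Van Ness (1968), fractional Brownian motion (fBm) is
$$B^H_t=c_H\int\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,dW_s ,$$
where $c_H>0$ makes the variance of $B_1^H$ equal to one. The data are the increments $\Delta_j^nX=X_{j/n}-X_{(j-1)/n}$, $1\le j\le n$, of
$$X_t=\int_0^t b_s\,ds+\sigma B^H_{t\wedge\theta}+\tilde\sigma\big(B^{\tilde H}_{t\vee\theta}-B^{\tilde H}_{\theta}\big),\qquad |b_s|\le L. \tag{1}$$
The drift $b$ is progressively measurable and unknown, and $L>0$ is known. The pairs $(H,\sigma)$ and $(\tilde H,\tilde\sigma)$ are unknown points of a compact rectangle $\mathcal K\subset(1/2,1)\times(0,\infty)$ with non-empty interior. The break date $\theta$ lies in $[\tau,1-\tau]$ for a fixed $\tau\in(0,1/2)$. As usual in minimax theory, the parameters and the drift may depend on $n$.

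In the absence of a drift, the cusum tests of Bibinger (2020) detect changes of larger order than $1/(\sqrt n\log n)$ in the Hurst exponent and $1/\sqrt n$ in the volatility. These orders agree with the local asymptotic normality proved by Brouste and Fukasawa (2018). Related change-point methods are due to Bardet and Kammoun (2008), Lavancier et al. (2013) and Mies and Wilkens (2025). The last work allows a time-varying volatility as a nuisance parameter.

Bibinger (2020, Section 3) remarks that a locally bounded drift is harmless. Since it alters a typical increment by a relative amount $O(n^{H-1})$, this is clear for $H<1/2$. Sufficient conditions for neglecting an added process in power variations are given by Corcuera et al. (2006), and Takabatake (2022) treats a constant drift. That a nuisance term can slow down inference on a variance is known from regression (Wang et al., 2008). It is also known for semimartingales with jumps, where the optimal rate contains a logarithmic gain (Jacod and Reiß, 2014). Chao and Dobriban (2023) study minimax estimation when every observation of a sample may be perturbed. None of these works gives a detection boundary for (1).

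We determine this boundary with its constant. Write $s_n=\sigma n^{-H}$ and $\tilde s_n=\tilde\sigma n^{-\tilde H}$ for the standard deviations of the driftless increments, put $\underline H=H\wedge\tilde H$, and measure a change by
$$\Lambda_n=\frac nL\,|\tilde s_n-s_n|\,\sqrt{(4\underline H-2)\log n}. \tag{2}$$
Theorems 3.1 and 4.1 show that the boundary is $\Lambda_n=4$. When only one parameter changes, this means
$$|\tilde\sigma-\sigma|\sim\frac{4L\,n^{H-1}}{\sqrt{(4H-2)\log n}}\qquad\text{or}\qquad |\tilde H-H|\sim\frac{4L\,n^{H-1}}{\sigma\sqrt{4H-2}\,(\log n)^{3/2}}.$$
So for $H>1/2$ no test keeps the driftless rates uniformly over bounded adapted drifts. Theorem 5.1 concerns the break date when $\Lambda_n\ge\lambda>4$. The minimax error is $n^{-e+o(1)}$ with
$$e=e(H,\lambda)=(2H-1)\Big(1-\frac4{(\lambda-2)^2}\Big), \tag{3}$$
provided that $e\le1/2$, which always holds for $H\le3/4$. If $e>1/2$, we prove the same lower bound, but only the upper bound $n^{-1/2+o(1)}$.

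The upper bounds rest on a simple observation. The drift moves each increment by at most $L/n$, whereas a change of scale moves extreme increments further than typical ones.

The lower bound is the main part of the work. To be least favourable, a drift must stay near $\pm L$ throughout each sampling interval that carries an extreme increment, and an adapted drift has to start before it has seen that increment. We show that this restriction costs nothing asymptotically.

Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$ and may change from line to line.

## 2. Statistical application of extreme order statistics

Put $g_n=\exp(\sqrt{\log n})$ and $\ell_n=(L+1/\log n)/n$. Let $V_n$ be $\sum_j(\Delta_j^nX)^2$ rounded up to an integer power of two. For a block $I$ of $m$ consecutive indices, set
$$p_I=g_n\,nV_n/m .$$
If $m<g_n\sqrt n$ or $p_I>1/2$, let $\mathcal C(I)=\mathbb R$. Otherwise define $u_I$ by $\mathbb P(|N(0,1)|>u_I)=p_I$, let $q_I$ be the $\lceil mp_I\rceil$-th largest of the values $|\Delta_j^nX|$, $j\in I$, and let
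$$\mathcal C(I)=\Big[\frac{q_I-\ell_n}{u_I},\ \frac{q_I+\ell_n}{u_I}\Big]. \tag{4}$$

**Lemma 1.** *Uniformly over the models (1), there are events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which $c\le n^{2\underline H-1}V_n\le C$, and such that*
$$\mathbb P\big(\Omega_n\cap\{s_n\notin\mathcal C(I)\}\big)\le g_n^{-c}$$
*for every block $I$ of increments before $\theta$. The same holds with $\tilde s_n$ for blocks after $\theta$.*

*Proof.* The drift changes $(\sum_j(\Delta_j^nX)^2)^{1/2}$ by at most $L/\sqrt n$. The law of large numbers for squared fractional Gaussian noise therefore gives $\Omega_n$. On $\Omega_n$, the variable $V_n$ takes boundedly many values. By a union bound, we may treat $p=p_I\in[1/n,1/2]$ and $u=u_I$ as deterministic, with $mp\ge cg_nn^{2-2H}$ and $m\ge g_n\sqrt n$.

Write the driftless increments as $s_n\xi_j$, and let $\hat u$ be the $\lceil mp\rceil$-th largest $|\xi_j|$, $j\in I$. Then $|q_I-s_n\hat u|\le L/n$. It suffices to bound the probability that $|\hat u-u|>h$, where $h=1/(ns_n\log n)$.

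Let $N_\pm$ count the $j\in I$ with $|\xi_j|>u\pm h$, and put $p_\pm=\mathbb EN_\pm/m$. Then $p_\pm\sim p$ and $|p_\pm/p-1|\ge ch$. Consider two of the indicators in $N_\pm$, and let $r\ge0$ be the correlation of the underlying Gaussian variables. The indicators are even functions, so their covariance is $\sum_{k\ge2}a_k^2r^k$, where the $a_k$ are normalized Hermite coefficients. Put $r_0=1/\log n$. Gaussian hypercontractivity states that two events of probability $p_\pm$, determined by $r_0$-correlated Gaussian variables, occur together with probability at most $p_\pm^{2/(1+r_0)}$. For $r\le r_0$ the covariance is therefore at most
$$(r/r_0)^2\,p_\pm^{2/(1+r_0)}\le Cr^2p^2\log^2n .$$
The correlation at lag $k$ is $O(k^{2H-2})$. Only $(\log n)^C$ lags have $r>r_0$, and for these we bound the covariance by $p_\pm$. Chebyshev's inequality yields
$$\mathbb P(|\hat u-u|>h)\le\mathbb P(N_+\ge mp)+\mathbb P(N_-<mp)\le\frac{(\log n)^C}{h^2}\Big(\frac1{mp}+m^{4H-4}\Big).$$
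Since $h^{-2}\le Cn^{2-2H}\log^2n$, the right-hand side is at most $(\log n)^C(g_n^{-1}+g_n^{4H-4})\le g_n^{-c}$. ∎

The proof uses neither the adaptedness of $b$ nor the joint law of the two regimes. All our upper bounds therefore hold also for anticipating drifts, and for any dependence between the fBms before and after $\theta$.

## 3. A test for changes in the Hurst exponent and the volatility

For $\lambda>0$, the testing problem is
$$\begin{aligned}&H_0:\ \text{(1) holds with }(\tilde H,\tilde\sigma)=(H,\sigma)\qquad\text{vs.}\\ &H_1(\lambda):\ \text{(1) holds with }\Lambda_n\ge\lambda .\end{aligned}$$
Let $I_-$ and $I_+$ consist of the first and the last $\lfloor n/\log n\rfloor$ indices.

**Theorem 3.1.** *Reject $H_0$ when $\mathcal C(I_-)\cap\mathcal C(I_+)=\emptyset$. The probability of rejection tends to zero uniformly over $H_0$. For every $\lambda>4$, it tends to one uniformly over $H_1(\lambda)$.*

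*Proof.* By Lemma 1, $s_n\in\mathcal C(I_-)$ and $\tilde s_n\in\mathcal C(I_+)$ with probability tending to one. This proves the first claim. On $\Omega_n$ we have $p_{I_\pm}=n^{1-2\underline H+o(1)}$, so both intervals have length
$$\frac{2\ell_n}{u_{I_\pm}}=\frac{(2+o(1))L}{n\sqrt{(4\underline H-2)\log n}}. \tag{5}$$
If they intersect, then $|\tilde s_n-s_n|$ is at most twice this length, that is, $\Lambda_n\le4+o(1)$. ∎

Raising the critical value of the cusum test does not achieve this. Let $1/2<H<3/4$, put $\xi_j=n^H\Delta_j^nB^H$, and consider
$$\max_{m\le n}\Big|\sum_{j\le m}(\Delta_j^nX)^2-\frac mn\sum_{j\le n}(\Delta_j^nX)^2\Big|\Big/\sum_{j\le n}(\Delta_j^nX)^2 .$$
By the functional central limit theorem used by Bibinger (2020), $\max_{m\le n}|\sum_{j\le m}(\xi_j^2-1)|=O_{\mathbb P}(\sqrt n)$. A driftless volatility change of size $o(n^{H-1})$ thus makes the statistic $o_{\mathbb P}(n^{H-1})$. Under $H_0$, take $b=L\operatorname{sign}(\xi_{j-1})$ on the $j$-th sampling interval for $j\le n/2$, and $b=0$ afterwards. Since $\mathbb E[\xi_1\operatorname{sign}(\xi_0)]>0$, the ergodic theorem shows that the statistic exceeds $cn^{H-1}$ with probability tending to one. The cusum test therefore misses the boundary by a factor of order at least $\sqrt{\log n}$.

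## 4. A matching lower bound with adapted drifts

**Theorem 4.1.** *Fix an interior point of $\mathcal K$ and $\lambda\in(0,4)$. There are a sequence of models in $H_0$ and a sequence of models (1) with $\Lambda_n\to\lambda$ such that the total variation distance between the two laws of $(\Delta_j^nX)_{j\le n}$ tends to zero. All parameters converge to the given point, and the drifts are adapted. The change can be taken in the volatility alone or in the Hurst exponent alone.*

*Consequently, for every $\lambda<4$, the maximal error probabilities of any test of $H_0$ against $H_1(\lambda)$ sum to at least $1-o(1)$.*

In this section $(H,\sigma)$ denotes the given point. We stretch time by $n$ and multiply $X$ by $n^H/\sigma$, keeping the symbols $W$ and $B^H$ for the rescaled processes. The sampling intervals become the cells $(j-1,j]$, and the bound on the drift becomes $\varepsilon$, where
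$$\varepsilon=\frac{Ln^{H-1}}\sigma,\qquad \eta=\frac{\varepsilon}{\sqrt{(4H-2)\log n}},\qquad \xi_j=B^H_j-B^H_{j-1}.$$
If the parameters on cell $j$ are $(H_j,\sigma_j)$, the driftless increment is $(1+\eta\mu_j)(B_j^{H_j}-B_{j-1}^{H_j})$, where
$$1+\eta\mu_j=(\sigma_j/\sigma)\,n^{H-H_j}.$$
We call $\mu$ the *profile*. A sequence of driftless models is *local* if the break is at an observation time, $\mu$ is bounded, and $\max_j|H_j-H|=o(\eta)$. In that case $\Lambda_n=|\mu_n-\mu_1|+o(1)$. Every bounded profile with one jump, located in $[\tau n,(1-\tau)n]$, belongs to a local model with $H_j\equiv H$. It also belongs to one with $\sigma_j\equiv\sigma$, where $|H_j-H|=O(\eta/\log n)$.

**Proposition 4.2.** *Let two local models have profiles $\mu^0,\mu^1$, and put $v_j=(\mu_j^1-\mu_j^0)/2$. Suppose that $|v_j|\ge c$ for all $j$ and that, for some $\kappa\in(0,1)$,*
$$n^{2H-2}\sum_{j=1}^n n^{-\kappa(2H-1)/v_j^2}=O(1). \tag{6}$$
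*Then adapted drifts bounded by $\varepsilon$ can be added to the two models so that the total variation distance between the laws of the observations tends to zero.*

Theorem 4.1 is the case $\mu^0=0$, $\mu_j^1=-\lambda/2$ for $j\le n/2$ and $\mu^1_j=\lambda/2$ otherwise, with $\kappa=(\lambda/4)^2$.

The proof of the proposition takes four lemmas. Lemma 2 constructs a forecast of $\xi_j$ whose error may be large but is almost independent of the observations. Lemma 3 uses it to match the two models by linear drifts. These drifts are too large and must be clipped. Lemma 4 undoes the statistical effect of clipping by a change of measure, and Lemma 5 shows that this change of measure amounts to a negligible further drift.

We identify a Wiener integral $\int h\,dW$ with its kernel $h$. Thus $\|h\|$ is its standard deviation, and $\|h\|_\infty$ is the supremum norm of the kernel. For a finite sequence $a$, let $|a|$ be its Euclidean norm and $|a|_\xi=\|a^\top\xi\|$. The spectral density $f$ of $(\xi_j)$ satisfies $f(x)\asymp|x|^{1-2H}$ on $[-\pi,\pi]$, and $1/f$ is continuous. In particular, $f$ is bounded below and is a Muckenhoupt $A_2$ weight, so the Riesz projection is bounded on $L^2(f)$ (Hunt et al., 1973). Hence, for all intervals $I$,
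$$|a|\le C|a|_\xi,\qquad |a\mathbf 1_I|_\xi\le C|a|_\xi. \tag{7}$$

Let $g$ be a compactly supported step function on the grid $m^{-1}\mathbb Z$. Then $\int g\,dB^H$ has the kernel $h(s)=c\int g(t)(t-s)_+^{H-3/2}dt$, and
$$\|g\|_{L^2}+\|h\|_\infty\le C_m\|h\|. \tag{8}$$
The bound on $g$ follows from (7) by self-similarity. The bound on $\|h\|_\infty$ follows from $\|g\|_\infty\le\sqrt m\|g\|_{L^2}$, because $x^{H-3/2}$ is integrable on $(0,1)$ and square-integrable on $(1,\infty)$.

Fix a small $\gamma\in(0,1)$. Constants written $C_0$ do not depend on $\gamma$, while all other constants may. Vectors are indexed by $1,\dots,n$, and $\operatorname{Sym}A=(A+A^\top)/2$.

The density argument in the next lemma is a relative of the approximation theorem of Dipierro et al. (2017) for fractional harmonic functions.

**Lemma 2.** *There are a step function $\phi\ne0$ on $(-1,0)$, with rational jump points and $\int\phi=0$, and finitely many numbers $w_k$, such that the $\mathcal F_{j-1}$-measurable variables*
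$$\zeta_j=\int\phi(t-j+1)\,dB_t^H,\qquad \rho_j=2\sum_{k\ge1}w_k\xi_{j-k}$$
*have the following properties.*

*(i) $\|\mathbb E[\zeta_j\mid\xi_k,k\in\mathbb Z]-\xi_j\|\le\gamma$, $\ \|\rho_j\|\le C_0\gamma$, and $\operatorname{Cov}(\zeta)\le C\,\mathrm{Id}$.*

*(ii) $\operatorname{Cov}(\zeta+\rho-\xi,\xi)=M_0+N$. Here $M_0$ is symmetric with $|a^\top M_0a|\le C_0\gamma|a|_\xi^2$, and $N$ is antisymmetric with $|N_{jk}|\le C(1+|j-k|)^{2H-3}$.*

*Proof.* We first show that, as $\phi$ varies, the projections of $\int\phi\,dB^H$ are dense in the closed span of $(\xi_k)_{k\in\mathbb Z}$. Let $\varphi$ be the primitive of $\phi$ that vanishes at $-1$ and $0$. Integration by parts gives
$$\operatorname{Cov}\Big(\int\phi\,dB^H,\xi_k\Big)=-H(2H-1)\int\varphi(t)\big(|t-k+1|^{2H-2}-|t-k|^{2H-2}\big)dt=O(|k|^{2H-3}). \tag{9}$$
As $f$ is bounded below, an element of the closed span is determined by a coefficient sequence $a\in\ell^2$. If the element is orthogonal to every $\int\phi\,dB^H$, then
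$$\sum_ka_k\big(|t-k+1|^{2H-2}-|t-k|^{2H-2}\big)=0,\qquad -1<t<0.$$
The series extends analytically from this interval to the upper half-plane, and so vanishes there. As $t$ approaches an integer $k$, its only unbounded term has the coefficient $a_{k+1}-a_k$. Thus $a$ is constant, and hence zero. This proves density, and we choose $\phi$ so that the first bound in (i) holds. Since $\int\phi=0$, the autocovariances of $\zeta$ are $O(|k|^{2H-4})$, which gives the third bound.

Write the cross-spectral density of $\zeta$ and $\xi$ as $Gf$. By (9), $G$ is continuous, and by the choice of $\phi$, $\int|1-G|^2f\le\gamma^2$. Choose a real even trigonometric polynomial $w(x)=\sum_kw_ke^{ikx}$ uniformly within $\gamma$ of $1-\operatorname{Re}G$. Then $\|\sum_kw_k\xi_{j-k}\|\le2\gamma$, and (7) gives $\|\rho_j\|+|w_0|\le C_0\gamma$.

The symmetric part of $\operatorname{Cov}(\zeta+\rho-\xi,\xi)$ has the symbol $(\operatorname{Re}G+w-w_0-1)f$, whose modulus is at most $C_0\gamma f$. The antisymmetric part is a finite combination of terms (9) and of differences of autocovariances of $\xi$ at neighbouring lags. Both decay with exponent $2H-3$. ∎

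The kernel of $B_j^{H_j}-B_{j-1}^{H_j}-\xi_j$ is $O(|H_j-H|)$ in $L^2$, and also uniformly on cell $j$. We split it at time $j-1$. The driftless increments of model $i\in\{0,1\}$ then take the form
$$(1+\eta\mu^i_j)\xi_j+R_j^i+\pi_j^i,\qquad \max_j\big(\|R_j^i\|_\infty+\|\pi_j^i\|\big)=o(\eta), \tag{10}$$
where $\pi^i_j$ is $\mathcal F_{j-1}$-measurable and the kernel of $R_j^i$ is supported in cell $j$.

**Lemma 3.** *There are $\mathcal F_{j-1/2}$-measurable Wiener integrals $\nu_j$ with $\|\nu_j\|\le C_0\gamma\eta$ such that the total variation distance between the laws of the two vectors*
$$y_j^i=(1+\eta\mu_j^i)\xi_j+R_j^i+(-1)^i\big(\eta v_j(\zeta_j+\rho_j)+\nu_j\big),\qquad i=0,1,$$
*tends to zero. Moreover, for $y=y^0$ and for $y=y^1$:*

*(a) the covariance matrix of the $2n$-vector $(y,\zeta)$ is at least $c\,\mathrm{Id}$;*

*(b) $\|h\|_\infty\le C\|h\|$ for every $h$ in the linear span $E$ of the $y_j$ and $\zeta_j$;*

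*(c) $\|\mathbb E[\zeta_j\mid y]\|\le1+2\gamma$.*

*Proof.* Write $y^i=S+(-1)^i(D+\nu)$, where $S=(y^0+y^1)/2$ does not involve $\nu$, and
$$D_j=\eta v_j(\zeta_j+\rho_j-\xi_j)+(R_j^0-R_j^1)/2.$$
Then $\operatorname{Cov}(y^0)-\operatorname{Cov}(y^1)=4\operatorname{Sym}\operatorname{Cov}(D+\nu,S)$, which is affine in $\nu$.

The sequences $v$ and $\mu^i$ are bounded and have at most two jumps. By (7), multiplication by them is bounded for $|\cdot|_\xi$. Hence $\|a^\top D\|+\|a^\top(S-\xi)\|\le C\eta|a|_\xi$, while $\|a^\top R^i\|=o(\eta)|a|_\xi$. Lemma 2(ii) now gives
$$\operatorname{Sym}\operatorname{Cov}(D,S)=\eta\operatorname{Sym}(\operatorname{diag}(v)N)-M,\qquad |a^\top Ma|\le C_0\gamma\eta|a|_\xi^2,$$
with a symmetric matrix $M$.

We solve $\operatorname{Sym}\operatorname{Cov}(\nu,S)=M$. Let $S=\Gamma Z$ be the Cholesky representation, with $\Gamma$ lower triangular and $Z$ standard normal. Put $U_j=W_{j-1/2}-W_{j-1}$, and try
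$$\nu=\Gamma\big(AZ+\operatorname{diag}(d)U\big)$$
with a vector $d$ and a strictly lower triangular matrix $A$. This has the required measurability. The equation becomes
$$\operatorname{Sym}A=\Gamma^{-1}M\Gamma^{-\top}-\operatorname{Sym}\big(\operatorname{diag}(d)\operatorname{Cov}(U,Z)\big). \tag{11}$$
The first matrix on the right has operator norm at most $C_0\gamma\eta$. Since $U_j$ is independent of $S_1,\dots,S_{j-1}$, we have $\operatorname{Cov}(U_j,Z_j)=\operatorname{Cov}(U_j,S_j)/\Gamma_{jj}\ge1/C_0$. We can therefore choose $|d_j|\le C_0\gamma\eta$ so that the right-hand side of (11) has zero diagonal. Its norm is still at most $C_0\gamma\eta$. Let $A$ be twice its lower triangular part.

Triangular truncation of an $l\times l$ matrix increases the operator norm by a factor of at most $C_0\log(2l)$ (Kwapień and Pełczyński, 1970). If $x$ is supported on $l$ consecutive indices, only an $l\times l$ block of the relevant rows is truncated. Therefore
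$$|A^\top x|\le C_0\gamma\eta\log(2l)\,|x|. \tag{12}$$
In addition, for $l\ge1$,
$$\sum_{k\le j-l}\Gamma_{jk}^2\le\big\|\mathbb E[S_j\mid\mathcal F_{j-l}]\big\|^2\le C_0\,l^{2H-2}.$$
Split row $j$ of $\Gamma$ into dyadic ranges of $j-k$ and apply (12) to each. The resulting series converges because $H<1$, and we obtain $\|\nu_j\|\le C_0\gamma\eta$.

With this $\nu$, the entries of $\operatorname{Cov}(y^0)-\operatorname{Cov}(y^1)$ are $2\eta(v_j-v_k)N_{jk}$. Its squared Frobenius norm is at most $C\eta^2\sum_{l\ge1}l^{4H-5}=O(\eta^2)$. Once (a) is proved, it follows that the Kullback–Leibler divergence, and hence the total variation distance, tends to zero.

For (a)–(c), we claim that
$$\|a^\top(y-\xi)\|+\|a^\top(y-\xi)\|_\infty\le C\eta\log n\,|a|_\xi. \tag{13}$$
For the terms other than $\nu$ this follows from (7), (8) and (10). These also show that $\|h\|_\infty\le C\|h\|$ on the span of the $S_j$. The same inequality is clear on the span of the $U_j$. By (12), $a^\top\nu$ is a sum of one element from each span, both of norm at most $C\eta\log n\,|a|_\xi$. This proves (13).

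Now let $h=a^\top\xi+a'^\top\zeta$. Since $\int\phi=0$, its integrand with respect to $B^H$ has squared $L^2$-norm $|a|^2+\|\phi\|_{L^2}^2|a'|^2$. By (8), $|a|+|a'|+\|h\|_\infty\le C\|h\|$, and then also $|a|_\xi\le\|h\|+C|a'|\le C\|h\|$. By (13), replacing $\xi$ by $y$ changes $h$ by $o(1)\|h\|$ in both norms. This gives (a) and (b). Finally, Lemma 2(i) and (13) give
$$|\operatorname{Cov}(\zeta_j,a^\top y)|\le(1+\gamma+o(1))\,\|a^\top y\|,$$
which is (c). ∎

Fix $y=y^0$ or $y=y^1$. We regard $E\subset L^2(-\infty,n]$ as a Euclidean space of dimension $2n$. The projection $z$ of the white noise $dW$ onto $E$ is standard normal under $\mathbb P$, and $y_j,\zeta_j$ are linear forms in $z$. For a smooth function $F$ on $E$ and $h\in L^2$, write $D_hF=\langle\nabla F,h\rangle$.

We use two facts about a probability measure $Q$ on a Euclidean space whose density is $e^{-\mathcal U}$ with $\nabla^2\mathcal U\ge\frac12\mathrm{Id}$. It satisfies the Poincaré and logarithmic Sobolev inequalities with absolute constants (Bakry et al., 2014). It is also the image of the standard normal law under a $\sqrt2$-Lipschitz map (Caffarelli, 2000). So Lipschitz functions are sub-Gaussian under $Q$, and the Gaussian inequality of Pisier (1986) gives, for $p\ge2$,
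$$\|g-\mathbb E_Qg\|_{L^p(Q)}\le C_p\big\|\,\|\nabla g\|\,\big\|_{L^p(Q)}. \tag{14}$$

**Lemma 4.** *Put $x_j=\mathbb E[\zeta_j\mid y]$. Let $u_j\ge c\sqrt{\log n}$ be levels such that*
$$\eta^2\sum_j\mathbb P(|x_j|>u_j)\le n^{-c}. \tag{15}$$
*Let $r_j$ be smooth odd functions that vanish on $[-(1+\gamma)u_j,(1+\gamma)u_j]$ and whose first three derivatives are bounded by $C$. Put $Y_j=y_j-\eta r_j(\zeta_j)$.*

*There is a probability measure $Q=e^{F(z)}\mathbb P$, with $F$ smooth, such that the total variation distance between the law of $Y$ under $Q$ and that of $y$ under $\mathbb P$ tends to zero. Moreover, for some $c'>0$, all $p\ge2$ and all $h$,*
$$\|D_hF\|_{L^p(Q)}\le C_p\,\eta n^{-c'}\|h\|. \tag{16}$$

*Proof.* In this proof, $\lesssim$ hides a constant and a power of $\log n$, which may depend on $p$.

*Change of variables.* Define $e_j\in E$ by $y_k(e_j)=\delta_{jk}$ and $\zeta_k(e_j)=0$ for all $k$, and put $\alpha_j(z)=\langle e_j,z\rangle$. The Gram matrix of the $e_j$ is a block of the inverse covariance matrix of $(y,\zeta)$. So Lemmas 2(i) and 3(a) give
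$$\sum_j\big(\zeta_j(h)^2+\alpha_j(h)^2\big)\le C\|h\|^2,\qquad h\in E. \tag{17}$$
Write $[h]=\max_j(|\zeta_j(h)|+|\alpha_j(h)|)$. The vector field $V=\sum_jr_j(\zeta_j)e_j$ is odd and $C$-Lipschitz. The map $T(z)=z+\eta V(z)$ leaves $\zeta$ unchanged. It is thus a volume-preserving shear with inverse $z-\eta V(z)$, and $Y\circ T=y$. Relative to the standard normal law, $T^{-1}(z)$ has the density $e^{\Psi}$, where
$$\Psi=-\eta\sum_jr_j(\zeta_j)\alpha_j-\tfrac12\eta^2\|V\|^2 .$$
We construct a law $Q'$ on $E$ and let the law of $z$ under $Q$ be its image under $T$. Then
$$F\circ T=F':=\log(dQ'/d\mathbb P)-\Psi .$$

*Construction of $Q'$.* Let $\chi$ be smooth, even, compactly supported and equal to one on $[-1,1]$. Put
$$\psi_j=-r_j(\zeta_j)\,\alpha_j\,\chi(\zeta_j/\log n)\,\chi(\alpha_j/\log n),\qquad \Psi_1=\eta\sum_j\psi_j .$$
As a function of $(\zeta_j,\alpha_j)$, $\psi_j$ and its derivatives up to order three are $\lesssim1$. By (17),
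$$\|\nabla^2\Psi_1\|\lesssim\eta,\qquad |\nabla^3\Psi_1(h,h',h'')|\lesssim\eta\,\|h\|\,\|h'\|\,[h'']. \tag{18}$$

Decompose $z=z_y+z_\perp$, where $z_y$ is the projection onto the span of the $y_j$. A bar denotes Gaussian integration over $z_\perp$. Put $\Phi=\log\overline{e^{\Psi_1}}$. Its Hessian is the mean of the $z_y$-Hessian of $\Psi_1$ plus the covariance of its $z_y$-gradient, both under the conditional law tilted by $e^{\Psi_1}$. By (18) and the Poincaré inequality for that law, $\|\nabla^2\Phi\|\lesssim\eta$.

Choose smooth even functions $\chi_j$ with uniformly bounded derivatives, equal to one on $[-u_j,u_j]$ and to zero outside $[-u_j-1,u_j+1]$. Split $\overline{\Psi_1}=\Phi_1+\Phi_2$, where
$$\Phi_1=\eta\sum_j\overline{\psi_j}\,\chi_j(x_j),\qquad \Phi_2=\eta\sum_j\overline{\psi_j}\,\big(1-\chi_j(x_j)\big).$$
Here $\overline{\psi_j}$ is a function of $(x_j,\overline{\alpha_j})$, and its derivatives are averages of those of $\psi_j$. The function $\psi_j$ and its derivatives vanish unless $|\zeta_j|>(1+\gamma)u_j$. If $|x_j|\le u_j+1$, this event has conditional probability at most $n^{-c}$. The forms $x_j,\overline{\alpha_j}$ also satisfy (17). Using (15), we conclude that
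$$\|\nabla^2\Phi_1\|\lesssim\eta n^{-c},\qquad \|\nabla^2\Phi_2\|\lesssim\eta,\qquad \mathbb E\|\nabla\Phi_2\|^2\lesssim\eta^2\sum_j\mathbb P(|x_j|>u_j)\le n^{-c}. \tag{19}$$

Let $dQ'$ be proportional to $e^{\Psi_1-\Phi+\Phi_2}d\mathbb P$. The $z_y$-marginal of $Q'$ has density proportional to $e^{\Phi_2}$ relative to the normal law. By the logarithmic Sobolev inequality for this marginal, the Kullback–Leibler divergence of the normal law from it is at most $C\,\mathbb E\|\nabla\Phi_2\|^2\to0$. Since $Y\circ T=y$, this proves the claim on total variation.

*Derivatives of $F'$.* Write $\|\cdot\|_p$ for the norm of $L^p(Q')$, and let $h\in E$ with $\|h\|=1$. The functions $\Psi,\Psi_1,\Phi,\Phi_1,\Phi_2$ are even, so odd functions are centred under $Q'$. The Hessian bounds show that (14) applies to $Q'$. By sub-Gaussianity, every odd $K$-Lipschitz map $J:E\to E$ satisfies $\|[J]\|_p\lesssim K$. Likewise, $Q'([z]\ge\log n)$ decays faster than any power of $n$. We treat in turn the three terms of
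$$F'=(\Psi_1-\Psi)-(\Phi-\overline{\Psi_1})-\Phi_1+\text{const}.$$

The first term equals $\frac12\eta^2\|V\|^2$ on $\{[z]<\log n\}$. Elsewhere the gradient of the discrepancy is bounded by a polynomial in $n$ and $\|z\|$, so its contribution is negligible. The Hessian of $\|V\|^2$ has norm at most $C(1+[V])$. Applying (14) to the odd function $D_h\|V\|^2$ gives $\|D_h(\Psi_1-\Psi)\|_p\lesssim\eta^2$.

The second term depends only on $z_y$, so we may take $h$ in the span of the $y_j$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup in $z_\perp$. The Gaussian covariance identity is
$$\overline{g_1g_2}-\overline{g_1}\;\overline{g_2}=\int_0^\infty e^{-t}\,\overline{\langle P_t\nabla_\perp g_1,\nabla_\perp g_2\rangle}\,dt .$$
With $g_1=D_h\Psi_1$ and $g_2=e^{\Psi_1-\Phi}$, it yields
$$D_h(\Phi-\overline{\Psi_1})=\mathbb E_{Q'}[\Xi\mid z_y],\qquad \Xi=\int_0^\infty e^{-t}\big\langle P_t\nabla D_h\Psi_1,\nabla_\perp\Psi_1\big\rangle\,dt .$$
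The function $\Xi$ is odd, and (18) gives $\|\nabla\Xi\|\lesssim\eta^2+\eta[\nabla_\perp\Psi_1]$. The map $\nabla_\perp\Psi_1$ is odd with Lipschitz constant $\lesssim\eta$. By (14), $\|\Xi\|_p\lesssim\eta^2$.

For the third term, (14) and (19) give $\|D_h\Phi_1\|_p\lesssim\eta n^{-c}$. Altogether,
$$\|D_hF'\|_p\lesssim\eta^2+\eta n^{-c}. \tag{20}$$

*Derivatives of $F$.* By the chain rule,
$$(D_hF)\circ T=D_hF'-\eta\,\Xi',\qquad \Xi'=\langle\nabla F',D_hV\rangle .$$
The function $\Xi'$ is odd, and $\|\nabla\Xi'\|\le C(\|\nabla^2F'\|+[\nabla F'])$ by (17). We have $\|\nabla^2F'\|\lesssim\eta(1+[z]+[V])$. Moreover, $[\nabla F']$ is at most twice a maximum of $2n$ derivatives in fixed directions of bounded norm. Using (20) with a sufficiently large exponent gives $\|[\nabla F']\|_p\le C_p\eta^{1/2}$. Thus $\|\Xi'\|_p\le C_p\eta^{1/2}$ by (14). Since $\eta\le Cn^{H-1}$, (16) follows. ∎

From now on, $(\mathcal F_t)$ is generated by the increments of $W$. Let $D_sF$ be the value at time $s$ of the kernel $\nabla F\in E$, and put
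$$\beta_s=\mathbb E_Q[D_sF\mid\mathcal F_s].$$
By (16), both $e^F$ and its gradient are $\mathbb P$-integrable. Under this condition the Clark–Ocone formula holds (Karatzas et al., 1991). It shows that the density process of $Q$ is the stochastic exponential of $\int\beta\,dW$. A deterministic time change reduces the half-line $(-\infty,n]$ to a bounded interval here. By Girsanov's theorem,
$$dW'_s=dW_s-\beta_s\,ds$$
defines an $(\mathcal F_t)$-Brownian motion under $Q$. This representation is due to Föllmer (1985). We bound $\beta$ by a dyadic decomposition of Rademacher–Menshov type.

**Lemma 5.** *For $p\ge2$, almost every $s$, and every deterministic $g\in L^2(-\infty,n]$,*
$$\|\beta_s\|_{L^p(Q)}\le C_p\eta n^{-c'},\qquad \Big\|\int g_s\beta_s\,ds\Big\|_{L^p(Q)}\le C_p\eta n^{-c'}\log n\;\|g\| .$$

*Proof.* Let $\delta=C_p\eta n^{-c'}$ be the factor in (16). Let $h_s\in E$ represent evaluation at $s$, so that $D_sF=D_{h_s}F$. Lemma 3(b) gives $\|h_s\|\le C$, which proves the first bound. Also, $\int\|h_s\|^2ds=\dim E=2n$.

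By repeated bisection, partition $(-\infty,n]$ at level $l$ into $2^l$ intervals of equal mass for $\|h_s\|^2ds$. Set
$$G_l=\sum_{I\text{ of level }l}\mathbb E_Q[D_{g\mathbf 1_I}F\mid\mathcal F_{\inf I}].$$
Then $\|G_0\|_{L^p(Q)}\le\delta\|g\|$. If $I'$ denotes the right half of $I$ in the bisection, then
$$G_{l+1}-G_l=\sum_{I\text{ of level }l}\Big(\mathbb E_Q[D_{g\mathbf 1_{I'}}F\mid\mathcal F_{\inf I'}]-\mathbb E_Q[D_{g\mathbf 1_{I'}}F\mid\mathcal F_{\inf I}]\Big).$$
The summands are martingale differences with $L^p$-norms at most $2\delta\|g\mathbf 1_I\|$. Burkholder's inequality, in the form $\|\sum d_k\|_p\le C_p(\sum\|d_k\|_p^2)^{1/2}$, bounds the sum by $C_p\delta\|g\|$.

At level $l=\lceil\log_2(2n)\rceil$, the remainder $\int g\beta-G_l$ is again a sum of martingale differences, one for each $I$. Their norms are at most $2\delta\int_I|g_s|\,\|h_s\|\,ds\le2\delta\|g\mathbf 1_I\|$, so the same bound holds. Adding the $O(\log n)$ contributions completes the proof. ∎

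*Proof of Proposition 4.2.* Put $u_j=\kappa^{1/4}\varepsilon/(\eta|v_j|)$, so that $u_j^2/2=\kappa^{1/2}(2H-1)v_j^{-2}\log n$. Take $\gamma$ so small that $\kappa^{1/2}(1+2\gamma)^{-2}>\kappa$. Then (6) and Lemma 3(c) imply (15).

Let $\mathrm{cl}_j$ be a smooth odd function with uniformly bounded derivatives that is the identity on $[-(1+\gamma)u_j,(1+\gamma)u_j]$ and is bounded by $(1+\gamma)u_j+1$. Fix $i\in\{0,1\}$. To model $i$, driven by $W$, add the adapted drift
$$b^{(1)}_t=(-1)^i\Big(\eta v_j\,\mathrm{cl}_j(\zeta_j)+\eta v_j\rho_j+2\nu_j\mathbf 1_{\{t>j-1/2\}}\Big)-\pi_j^i,\qquad t\in(j-1,j].$$
By (10), the resulting increments are $Y_j=y_j^i-\eta r_j(\zeta_j)$, where $r_j(x)=(-1)^iv_j(x-\mathrm{cl}_j(x))$. Let $Q$ be the measure from Lemma 4.

Under $Q$, the same process is model $i$ driven by the Brownian motion $W'$, with the adapted drift $b^{(1)}+b^{(2)}$. For $t$ in cell $j$,
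$$b_t^{(2)}=(1+\eta\mu_j^i)\,c_{H_j}\big(H_j-\tfrac12\big)\int_{-\infty}^t(t-s)^{H_j-3/2}\beta_s\,ds .$$
Split the integral at $j-2$. For large $p$, Hölder's inequality bounds the recent part by $C(\int_{j-2}^j|\beta_s|^pds)^{1/p}$, uniformly over the cell. The remote part and its derivative in $t$ have the form $\int g\beta$ with $\|g\|\le C$. Lemma 5 therefore gives
$$\Big\|\sup_{0<t\le n}|b_t^{(2)}|\Big\|_{L^p(Q)}\le C_p\,n^{1/p-c'}\eta\log n=o(\eta)$$
for large $p$.

Each of $\eta v_j\rho_j$, $\nu_j$ and $\pi_j^i$ has the form $\int g\,dW=\int g\,dW'+\int g\beta$ with $\|g\|\le C_0\gamma\eta$. By the Gaussian tail bound and Lemma 5, all of them are at most $C_0\gamma\eta\sqrt{\log n}\le C_0\gamma\varepsilon$ in modulus, with $Q$-probability tending to one. Hence, with $Q$-probability tending to one,
$$\sup_{0<t\le n}\big|b_t^{(1)}+b_t^{(2)}\big|\le\big((1+\gamma)\kappa^{1/4}+C_0\gamma+o(1)\big)\varepsilon .$$
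For small $\gamma$ this is less than $\varepsilon$. Truncating the drift at $\pm\varepsilon$ thus gives an admissible model and changes the observations only on an event of vanishing probability. By Lemma 4, their law is within $o(1)$ of the law of $y^i$ under $\mathbb P$. By Lemma 3, the laws of $y^0$ and $y^1$ are within $o(1)$ of each other. ∎

## 5. Estimation of the change point

A short block contains less extreme increments than a long one, so the drift can hide a larger difference of scales on it. This is why the constant $\lambda$ enters the exponent (3).

A dyadic block is a set $\{i2^l+1,\dots,(i+1)2^l\}$. For $k\in\{0,\dots,n\}$ and each length $2^l$, the *left neighbour* of $k$ is the last dyadic block of that length in $\{1,\dots,k\}$. The *right neighbour* is the first one in $\{k+2,\dots,n\}$. Neighbours that do not exist are ignored. Call $k$ *compatible* if $\mathcal C(I)$ meets $\mathcal C(I_-)$ for every left neighbour $I$, and meets $\mathcal C(I_+)$ for every right neighbour $I$. Let $n\hat\theta_n$ be the smallest compatible index, or zero if there is none. This estimator uses $L$, but neither $\lambda$ nor the parameters.

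**Theorem 5.1.** *Let $(H_*,\sigma_*)$ be an interior point of $\mathcal K$, let $\lambda>4$, and let $e=e(H_*,\lambda)$ be given by (3).*

*(a) If $0<a<e\wedge\frac12$, then $\mathbb P(|\hat\theta_n-\theta|>n^{-a})\to0$, uniformly over the models in $H_1(\lambda)$ with $\underline H\ge H_*$.*

*(b) If $a>e$, there are two sequences of models in $H_1(\lambda)$, with adapted drifts and parameters converging to $(H_*,\sigma_*)$, such that every estimator errs by more than $n^{-a}$ with probability at least $1/2-o(1)$ under one of them. The changes can be taken in the volatility alone or in the Hurst exponent alone.*

*Proof.* (a) Put $k^*=\lfloor n\theta\rfloor$. Consider $I_-$, $I_+$ and all dyadic blocks that lie on one side of $\theta$ and within eight times their length of $k^*$. There are $O(\log n)$ of these blocks. By Lemma 1, with probability tending to one, $\Omega_n$ occurs and each of their intervals (4) contains the true scale. On this event $k^*$ is compatible.

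Suppose that $k/n>\theta+n^{-a}$. Choose $l$ with $(k-k^*)/8<2^l\le(k-k^*)/4$. The left neighbour $I$ of $k$ of length $2^l$ lies after the break and is one of the blocks above, so $\tilde s_n\in\mathcal C(I)$. Its length exceeds $g_n\sqrt n$ because $a<1/2$. Also $p_I\le n^{a-(2\underline H-1)+o(1)}$, and hence $u_I^2\ge(2+o(1))(2\underline H-1-a)\log n$. If $\mathcal C(I)$ met $\mathcal C(I_-)$, then (4) and (5) would give
$$\Lambda_n\le2+2\Big(1-\frac a{2H_*-1}\Big)^{-1/2}+o(1).$$
Since $a<e$, the right-hand side is less than $\lambda$. So $k$ is not compatible. Indices with $k/n<\theta-n^{-a}$ are excluded in the same way by a right neighbour.

(b) We may assume that $a<1$. Choose $\lambda'>\lambda$ with $e(H_*,\lambda')<a$, and put $k=\lfloor n/2\rfloor$ and $m=\lceil3n^{1-a}\rceil$. For $\kappa\in(0,1)$, consider the local models at $(H_*,\sigma_*)$ with profiles
$$\mu_j^0=\lambda'\,\mathbf 1_{\{j>k+m\}},\qquad \mu_j^1=\lambda'\,\mathbf 1_{\{j>k\}}-2\kappa .$$
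Both have $\Lambda_n\to\lambda'$, so they belong to $H_1(\lambda)$.

For $j\notin(k,k+m]$ we have $v_j=-\kappa$, and these indices contribute at most one to (6). For the other indices, $v_j=\lambda'/2-\kappa$. They contribute at most a constant times $n$ to the power
$$2H_*-1-a-\frac{\kappa(2H_*-1)}{(\lambda'/2-\kappa)^2}.$$
As $\kappa\uparrow1$, this exponent tends to $e(H_*,\lambda')-a<0$. Thus (6) holds for $\kappa$ close to one.

Proposition 4.2 provides adapted drifts under which the two laws of the observations are asymptotically indistinguishable. The two break dates differ by more than $2n^{-a}$, so the two error probabilities of any estimator sum to at least $1-o(1)$. ∎
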